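# A Square-Root Threshold for the Best Outcome of an Intervention in Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention on one node of a causal graph reveals the parents of that node, and Meek rules then orient further edges. Safaeian, Salehkaleybar and Tabandeh (2022) bounded the number of oriented edges from below and left an upper bound as an open problem. We show how good such an upper bound can be. In a chain component with $n$ nodes and $m$ edges, let $\mu$ be the number of edges that stay undirected under the most favourable outcome. We prove that some outcome with at most two parents leaves at most $5\sqrt{m\mu}$ edges undirected. This approximates $\mu$ within a factor $7\sqrt n$ in $O(m^2)$ time. The exponent is optimal, since a factor $n^{1/2-\varepsilon}$ is NP-hard for every $\varepsilon>0$. For the number $m-\mu$ of oriented edges, we give a polynomial-time upper bound within a factor $4/3$ and show that every factor below $80/77$ is NP-hard. Finally, the known lower bound, and the target selected with it, can both be off by a factor of order $n$, and by no more.

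## 1. Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class (MEC). The edges whose directions remain unknown form chordal graphs called chain components (Andersson et al., 1997). An intervention on a node $v$ reveals which neighbours of $v$ are its parents, and the rules of Meek (1995) propagate this information. The number of edges that become oriented depends on the parent set, which is unknown before the experiment and has exponentially many possible values. It is therefore useful to have bounds that hold for every outcome.

We first review work on evaluating a given target. He and Geng (2008) scored a target by the sizes of the classes that may remain. Hauser and Bühlmann (2014) used the worst-case number of oriented edges, computed by enumerating parent sets. AhmadiTeshnizi et al. (2020) enumerated all outcomes in time $O(2^\Delta(n\Delta+\Delta^3))$, where $\Delta$ is the maximum degree. Ghassami et al. (2018) estimated the average number of oriented edges by sampling, and Wienöbst et al. (2021) showed that uniform sampling takes polynomial time. Safaeian et al. (2022) avoided enumeration by tabulating the consequences of each single arrow. From this table they derived a lower bound $L(v)$, which was exact in more than 96% of their test cases, and a selection rule called COLD (LB). They proposed an upper bound as future work.

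A second line of work concerns complete identification. Squires et al. (2020) and Porwal et al. (2022) gave lower bounds on the number of interventions that hold for every DAG of the MEC. For a known DAG, Choo et al. (2022) and Choo and Shiragur (2023) characterized the targets that orient given edges. Lindgren et al. (2018) proved that choosing targets of minimum cost is NP-hard. In our problem the single target is given, and the optimization is over its outcomes. To our knowledge, no approximation guarantee or hardness result was known for the best outcome.

Our contributions are as follows.

- We show that parent sets of size at most two approximate the least number of undirected edges within a factor $7\sqrt n$ (Theorem 5). This gives an upper bound on the number of oriented edges.
- We show that no polynomial-time method improves the exponent $1/2$ unless P = NP (Theorem 7).
- We place the best polynomial-time factor for the number of oriented edges between $80/77$ and $4/3$ (Theorems 8 and 9). We do not determine this constant.
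- We determine the order of the worst-case loss of $L(v)$ and of COLD (LB) (Theorem 10).

Section 2 fixes terminology, and Section 3 describes the oriented edges explicitly. Section 4 presents the upper bounds and their limits. Section 5 examines the known lower bound, and Section 6 concludes. All proofs are in the appendices.

## 2. Background and Terminology

An intervention on $v$ orients edges only in the chain component of $v$ (Hauser and Bühlmann, 2014, Lemma 1). We therefore work with an undirected connected chordal graph (UCCG) $G=(V,E)$ with $n\ge2$ nodes, $m$ edges and clique number $\omega$. We write $N(x)$ for the neighbours of $x$ and put $N[x]=N(x)\cup\{x\}$. For a set $B$, $N(B)$ is the set of nodes outside $B$ with a neighbour in $B$. A node is *simplicial* if its neighbours form a clique.

An ordering of the nodes is *valid* if the set $pa(x)$ of earlier neighbours of each node $x$ is a clique. The DAGs of the MEC are obtained by directing all edges forward in a valid ordering.

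Lexicographic depth-first search (LexDFS) builds an ordering as follows. After visiting $x_1,\dots,x_j$, it gives each unvisited node $x$ the label $\sum_{i\le j,\ x_i\in N(x)}2^i$ and visits a node of largest label. We use four standard facts about chordal graphs.

- **(F1)** Every LexDFS ordering is valid (Corneil and Krueger, 2008). Any clique, in any order, can be the beginning of such an ordering.
- **(F2)** In a valid ordering, no internal node of an induced path comes after both of its neighbours on the path. Hence the latest node of an induced path is an endpoint, and once an edge of the path points forward, all subsequent edges do.
- **(F3)** If a node lies outside an induced path, its neighbours on the path are consecutive.
- **(F4)** There are at most $n$ maximal cliques, they can be listed in polynomial time, and $m\le(\omega-1)(n-1)$.

Fix the target $v$. By (F1), its possible *parent sets* are the cliques $I\subseteq N(v)$, including the empty set. An edge is *oriented under $I$* if it has the same direction in all DAGs of the MEC with $pa(v)=I$. Otherwise it is *undirected under $I$*. The oriented edges are the arrows of the interventional essential graph (Hauser and Bühlmann, 2014).

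**Definition 1 (Best and worst outcomes).** Let $u(I)$ be the number of edges that are undirected under $I$. With $I$ ranging over parent sets, put
$$\mu=\min_I u(I),\qquad \mu_k=\min_{|I|\le k}u(I),\qquad \beta(v)=m-\mu,\qquad \gamma(v)=m-\max_I u(I).$$

Thus $\beta(v)$ is the best possible upper bound on the number of oriented edges, and $\gamma(v)$ is the best possible lower bound. To *approximate* a quantity within a factor $\rho$ is to output an interval $[a,\rho a]$ that contains it.

## 3. Edge Orientation after an Intervention

Edges incident with $v$ are always oriented. The other edges are of two kinds.

**Definition 2 (Inner and outer edges).** An edge is *inner* if both ends lie in $N(v)$, and *outer* if some end lies outside $N[v]$. For an outer edge $e$, let $B_e$ be the component of $G-N[v]$ that it meets, and put $A_e=N(B_e)$. For any edge $e=ab$, put $S_e=N(a)\cap N(b)$, and let $Y_e$ be the node set of the component of $G-S_e$ containing $e$.

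The set $A_e$ is a nonempty subset of $N(v)$. None of these sets depends on the outcome.

**Lemma 3 (Orientation criterion).** *Let $I$ be a parent set.*

1. *An inner edge $e$ is oriented under $I$ if and only if $e\not\subseteq I$ and $I\cap Y_e\ne\emptyset$.*
2. *An outer edge $e$ is oriented under $I$ if and only if $v\in Y_e$ and $A_e\not\subseteq I$. The condition $v\in Y_e$ holds whenever $e$ has an end in $N(v)$.*

That edges separated from $v$ by $I$ stay undirected is due to AhmadiTeshnizi et al. (2020, Theorem 1). Part 1 reflects the observation of Safaeian et al. (2022) that Meek rules 1 and 4 act on each arrow separately.

The lemma shows a conflict. Adding a parent can orient more inner edges, but it can also cut outer edges off from $v$.

**Example 4.** Let $G$ have the edges $vx,vy,xy,xw,yw,wz$. The only inner edge is $xy$, with $Y_{xy}=\{x,y\}$. The three edges at $w$ are outer, with $A_e=\{x,y\}$ and $v\in Y_e$. Hence $u(\emptyset)=1$, $u(\{x\})=u(\{y\})=0$ and $u(\{x,y\})=4$.

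## 4. Upper Bounds on the Number of Oriented Edges

An upper bound $m-\lambda$ certifies that at least $\lambda$ edges will remain undirected. Sections 4.1 and 4.2 determine how close $\lambda$ can be to $\mu$. Section 4.3 compares the bound with $\beta(v)$ itself.

### 4.1 A Bound from Two Parents

**Theorem 5 (Two parents).** *For every UCCG and every target,*
$$\mu\le\mu_2\le5\sqrt{m\mu}\qquad\text{and}\qquad\mu_2\le7\sqrt n\,\mu .$$

So if some outcome leaves a fraction $\delta$ of the edges undirected, an outcome with at most two parents leaves a fraction at most $5\sqrt\delta$. The constant does not depend on the clique number.

The proof runs LexDFS from an optimal parent set until it has completed $r$ maximal cliques. Moving the parent set into one of these cliques sacrifices the visited region, which has only $O(r\mu)$ edges. We choose at most two nodes from each clique so that every other edge is lost by at most two of the $r$ choices. One choice therefore leaves $O(r\mu+m/r)$ edges undirected. The search is used only in the analysis, and the algorithm is simpler.

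**Algorithm 1 (Upper bound from two parents).**

1. Compute $Y_e$ for every edge and $A_e$ for every outer edge.
2. Use Lemma 3 to evaluate $u(I)$ for every parent set with $|I|\le2$. Let $\mu_2$ be the minimum.
3. Return $m-\lambda$, where $\lambda=\max\{\mu_2^2/(25m),\ \mu_2/(7\sqrt n)\}$.

Step 1 needs $O(m)$ graph searches. Step 2 examines at most $m+1$ sets, each in $O(m)$ time. Theorem 5 therefore gives the following.

**Corollary 6.** *Algorithm 1 runs in $O(m^2)$ time and returns an upper bound $m-\lambda\ge\beta(v)$ with $\lambda\ge\mu/(7\sqrt n)$.*

### 4.2 Optimality of the Square Root

Neither a larger fixed number of parents nor a different algorithm improves the exponent.

**Theorem 7 (Square-root barrier).** *Fix $0<\varepsilon<1/4$.*

1. *It is NP-hard to approximate $\mu$ within a factor $n^{1/2-\varepsilon}$. It is also NP-hard to distinguish $\mu\le m^{\varepsilon}$ from $\mu\ge m^{1/2-\varepsilon}$.*
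2. *Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates $\mu$ within $\sqrt n/(\log_2n)^3$ for all large $n$.*
3. *For every fixed $k$ there are arbitrarily large instances with $\mu\le3(k+1)^2$ and $\mu_k=\Omega(\sqrt m)$.*

In the reduction, the parents of $v$ are the true literals of an assignment. Outer edges penalize inconsistent assignments, and inner edges penalize unsatisfied clauses. A clause penalty of size $W$ uses $W$ new neighbours of $v$. Each of them needs $W$ leaves to keep it out of the parent set. Thus about $W^2$ nodes produce a gap of about $W$, and Theorem 5 shows that this quadratic cost is unavoidable.

### 4.3 Multiplicative Bounds on the Oriented Edges

Let $C$ be a maximal clique of $G[N(v)]$. View a set $I\subseteq C$ as an assignment to Boolean variables indexed by $C$. Lemma 3 classifies the edges as follows.

- An edge $e$ inside $C$ has $Y_e\cap C=e$. It is oriented exactly when one end is in $I$ and the other is not.
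- Any other inner edge with $Y_e\cap C\neq\emptyset$ is oriented exactly when the clause "some node of $Y_e\cap C$ is in $I$" holds.
- An outer edge with $v\in Y_e$ and $A_e\subseteq C$ is oriented exactly when the clause "some node of $A_e$ is not in $I$" holds.
- Every remaining edge is oriented either for all $I\subseteq C$ or for none. Let $\kappa_C$ count the former.

Let $\mathrm{LP}_C$ be the value of the usual linear relaxation of these clauses. That is, variables take values in $[0,1]$, each clause contributes the minimum of $1$ and the sum of its literals, and the total is maximized. Define
$$U(v)=\max_C\left(\kappa_C+|C|^2/4+\mathrm{LP}_C\right).$$

**Theorem 8 (Linear programming bound).** *The number $U(v)$ is computable in polynomial time, and $\beta(v)\le U(v)\le\frac43\beta(v)$.*

The proof applies the MAX SAT rounding of Goemans and Williamson (1994), which also preserves three quarters of the quadratic term. Some constant loss is necessary.

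**Theorem 9 (Constant-factor barrier).** *It is NP-hard to approximate $\beta(v)$ within any fixed factor below $80/77$, even when $v$ is simplicial.*

## 5. Quality of the Known Lower Bound

We recall the bound of Safaeian et al. (2022). Let $DP[a\to b]$ be the set of arrows obtained from $a\to b$ by Meek rules 1 and 4. By their Lemma 12 and the completeness of Meek rules, these are the arrows shared by all DAGs of the MEC that contain $a\to b$.

For a maximal clique $C$ of $G[N(v)]$, put $R=\bigcup_{o\in N(v)\setminus C}DP[v\to o]$. Let $P_j$ and $Q_j$ be the $j$-th smallest values, over $x\in C$, of
$$\big|\big(DP[x\to v]\cup\{x\to o: o\in (N(x)\cap N(v))\setminus C\}\big)\setminus R\big|\quad\text{and}\quad|DP[v\to x]\setminus R|,$$
respectively. Then $L(v)$ is the smallest of the numbers
$$\Big|\bigcup_{o\in N(v)}DP[v\to o]\Big|,\qquad\Big|\bigcup_{x\in C}DP[x\to v]\Big|,\qquad|R|+P_j+Q_{|C|-j}+j(|C|-j)+|C|-2,\tag{1}$$
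over all $C$ and, in the third expression, all $1\le j<|C|$. Their Theorem 24 states that $L(v)\le\gamma(v)$. COLD (LB) selects a node that maximizes $L$.

**Theorem 10 (Worst-case loss of the lower bound).** *Every node of a UCCG satisfies $\gamma(v)\le(\omega-1)L(v)$. Hence the node selected by COLD (LB) has worst-case gain at least $\max_w\gamma(w)/(\omega-1)$.*

*Conversely, for every $c\ge2$ there is a UCCG with $n=7c+6$ and $\omega=c+3$ that has nodes $v$ and $z$ such that*
$$L(v)\le5c+2,\qquad\gamma(v)\ge c(c-1),\qquad\gamma(z)=7c+5,$$
*and $z$ is the unique maximizer of $L$.*

On these graphs, the selected intervention may orient only $n-1$ edges, while another intervention orients $\Omega(n^2)$ edges in every outcome.

## 6. Conclusion

We studied the upper bound problem posed by Safaeian et al. (2022). For the number of edges that must remain undirected, the approximation threshold is $n^{1/2+o(1)}$, and it is attained by examining at most two parents. For the number of oriented edges, a constant factor is achievable, but there is no approximation scheme unless P = NP. Finding the exact constant between $80/77$ and $4/3$, and treating several targets at once, remain open.

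# Appendices

**Proof outline.** Appendix A proves Lemma 3, on which all later arguments rely. Appendix B proves Theorem 5 through three lemmas on LexDFS. Appendices C to F are independent of one another and prove Theorems 7 to 10.

## A. Proof of Lemma 3

Suppose that a set $Q$ meets $Y_e$ and is disjoint from $e$. Take a shortest path $p_0,\dots,p_k$ from $Q$ to $e$ in $G[Y_e]$, and append the other end $p_{k+1}$ of $e$. Here $k\ge1$, and only $p_0$ lies in $Q$. The node $p_{k-1}$ is not adjacent to $p_{k+1}$ because it is not in $S_e$. Earlier nodes are not adjacent to $p_{k+1}$ by minimality. So the path is induced. We call it an *approach path* from $Q$ to $e$.

Let $D_I$ be the component of $G-I$ containing $v$. In a DAG of the MEC with $pa(v)=I$, a shortest path in $G-I$ from $v$ to another node of $D_I$ is directed forward by (F2). By acyclicity,
$$\text{every edge between } I \text{ and } D_I \text{ points into } D_I.\tag{2}$$

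Put $Q=I\cup\{v\}$. We claim that $e=ab$ is oriented under $I$ if and only if (i) $e$ meets $D_I$, and (ii) $Q$ meets $Y_e$.

*Suppose that (i) and (ii) hold.* If $v\in e$, the edge is oriented. If $e$ meets $I$, it is oriented by (2). Otherwise take an approach path from $Q$ to $e$. The nodes $p_1,\dots,p_{k+1}$ avoid $Q$, so they lie in $D_I\setminus\{v\}$. Hence $p_0\to p_1$ in every DAG with $pa(v)=I$, and (F2) forces $p_k\to p_{k+1}$.

*Suppose that (i) fails.* Take a DAG with $pa(v)=I$ and reorient $G-D_I$ according to any valid ordering of that graph. By (2), the result is acyclic, all its parent sets are cliques, and $v$ keeps its parents. By (F1), the ordering may begin with $a,b$ or with $b,a$. So $e$ is undirected.

*Suppose that (ii) fails.* If $Q\subseteq S_e$, a valid ordering may begin with $I,v,a,b$ or with $I,v,b,a$. Otherwise $Q$ meets a component $B\ne Y_e$ of $G-S_e$, and $Q\subseteq B\cup N(B)$. The set $N(B)\subseteq S_e$ is a clique. Indeed, two nonadjacent members, a shortest path between them through $B$, and $a$ would form a chordless cycle.

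Take a valid ordering of $G[B\cup N(B)]$ that begins with $I,v$. Append the remaining nodes as they appear in a valid ordering of $G-B$ that begins with $N(B),a,b$. The appended nodes have no neighbours in $B$, so the result is valid. It has $pa(v)=I$ and $a\to b$. Exchanging $a$ and $b$ shows that $e$ is undirected. This proves the claim.

For an inner edge we have $v\in S_e$, so (ii) says $I\cap Y_e\ne\emptyset$. Since $N(v)\setminus I\subseteq D_I$, condition (i) says $e\not\subseteq I$.

For an outer edge we have $v\notin S_e$, so $v\in Y_e$ as soon as a neighbour of $v$ is in $Y_e$. Thus (ii) says $v\in Y_e$, and the last sentence of the lemma follows. If $A_e\not\subseteq I$, then $B_e\subseteq D_I$ and (i) holds. If $A_e\subseteq I$, then $B_e$ is a component of $G-I$ and $e\subseteq B_e\cup I$, so (i) fails. ∎

## B. Proof of Theorem 5

Clearly $\mu\le\mu_2$. Let $u(I^*)=\mu$ and $s_0=|I^*|$. If $s_0\le2$, then $\mu_2=\mu$ and the theorem holds. Assume $s_0\ge3$. Edges inside $I^*$ are undirected, so $\mu\ge3$.

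Let $H=G[N[v]]$, and fix a LexDFS ordering $<$ of $H$ that begins with $I^*,v$. Until the last step of the proof, $pa$ refers to this ordering of $H$. Put $F(x)=pa(x)\cup\{x\}$. An inner edge $e$ has $v\notin Y_e$, so (F3) gives
$$\text{for inner } e,\text{ every induced path in } G[Y_e] \text{ with both ends in } N(v) \text{ lies in } H.\tag{3}$$

Suppose that $F(x)$ is not a maximal clique of $H$. Then some later node is adjacent to all of $F(x)$, and the successor $x'$ of $x$ has a label at least as large as that node's. This forces $x\in pa(x')$. Validity then gives $pa(x')\subseteq F(x)$, and the comparison of labels gives $pa(x')=F(x)$. This clique-completing property is known; see Berry and Simonet (2016).

Cut the nodes after $v$ into consecutive *blocks*, ending a block at $x$ exactly when $F(x)$ is a maximal clique of $H$. Let block $t\ge1$ have size $s_t$ and last node $z_t$, and put $F_t=F(z_t)$. By the preceding paragraph, $F_t$ consists of block $t$ and the parents of its first node. Also $F(a)\subseteq pa(b)$ whenever $a<b$ lie in the same block.

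**Lemma 11 (The visited region is small).** *The set $I^*$ and the first $r$ blocks together span at most $(2r+1)\mu$ edges.*

*Proof.* Let $a<b$ lie in one block, and suppose that $ab$ is oriented under $I^*$. By Lemma 3 there is an approach path from $I^*$ to $ab$, and it lies in $H$ by (3). Its first edge points forward, so by (F2) the path is increasing and ends with $a,b$. The node before $a$ is then in $pa(a)$ but not adjacent to $b$, a contradiction. So all edges inside blocks are undirected under $I^*$, and
$$\sum_{t=0}^r\binom{s_t}{2}\le\mu.\tag{4}$$

Put $d_t=s_0+\sum_{i=1}^t(s_i-1)$. We show by induction that $|F_t|\le d_t+2$. Let $f$ be the first node of block $t$, and let $p$ be its latest parent. Since $v\in pa(f)$, either $p=v$ or $p$ lies in a block $i<t$. In the first case, $|pa(f)|\le s_0+1$. In the second, $pa(f)\subseteq F(p)\subseteq F_i$, and $pa(f)\ne F_i$ because $F_i$ is maximal. In both cases $|pa(f)|\le d_{t-1}+1$. Hence $|F_t|\le d_{t-1}+1+s_t=d_t+2$.

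Write $d=d_r$. The set in the lemma has $d+r$ nodes, each with at most $d$ parents other than $v$. It therefore spans at most $\binom d2+rd$ edges. Since $s_0\le\binom{s_0}2$ and $s_t-1\le\binom{s_t}2$, inequality (4) gives $d\le\mu$. Since $d-1=\sum_{t=0}^r(s_t-1)$, the Cauchy–Schwarz inequality gives
$$d(d-1)\le(r+1)\sum_{t=0}^r(s_t-1)^2+\sum_{t=0}^r(s_t-1)\le(r+1)\sum_{t=0}^r s_t(s_t-1)\le2(r+1)\mu .$$
Thus $\binom d2+rd\le(2r+1)\mu$. ∎

**Lemma 12 (Edges beyond the visited region).** *Let $X$ be an initial segment of the ordering that contains $v$. Let $e\not\subseteq X$ be an inner edge that is oriented under $I^*$. Then $X\subseteq Y_e\cup S_e$.*

*Proof.* Choose $q\in I^*\cap Y_e$ and $b\in e\setminus X$. Suppose that $x$ is the first node of $X$ outside $Y_e\cup S_e$. Then $x$ has no neighbour in $Y_e$. Hence $pa(x)\subseteq S_e$. Moreover $x$ is neither equal nor adjacent to $q$, so $x\notin I^*$ and $q<x<b$.

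Let $P$ be an induced path from $q$ to $b$ in $G[Y_e]$. It lies in $H$ by (3). Each $s\in pa(x)$ is adjacent to $b$, so by (F3) its neighbours on $P$ form a final segment of $P$. Thus the nodes of $P$ adjacent to all of $pa(x)$ form a nonempty final segment $P'$. Let $w$ be its first node along $P$.

We claim that $w<x$. This is clear if $w=q$. Otherwise $w$ is the first neighbour on $P$ of some $s\in pa(x)$. Then $q,\dots,w,s$ is an induced path whose ends precede $x$, and (F2) gives $w<x$.

The path $P'$ starts before $x$, ends after $x$, and avoids $x$. It therefore has adjacent nodes $w'<x<w''$. When $x$ was chosen, $w''$ was unvisited and its visited neighbours included $pa(x)$ and the additional node $w'$. Its label was larger than that of $x$, a contradiction. ∎

**Lemma 13 (Nearly disjoint candidates).** *Let $X$ consist of $I^*$, $v$ and the first $r$ blocks. There are parent sets $J_1,\dots,J_r\subseteq X$, each of size at most two, such that:*

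1. *no node of $H-X$ is adjacent to all of $J_t\cup J_i$, for $t\ne i$;*
2. *every node belongs to $J_t$ for at most two indices $t$.*

*Proof.* Call $z\in X$ *live* if it has a neighbour in $H-X$. We first show:
$$\text{if } z \text{ is live, } y<z, \text{ and } y \text{ has a neighbour in } X \text{ after } z, \text{ then } y \text{ is adjacent to } z.\tag{5}$$
Let $x\in X$ be the first neighbour of $y$ after $z$. When $x$ was chosen, $z$ had an unvisited neighbour. By the rule for labels, the latest parent $p$ of $x$ satisfies $z\le p<x$. Both $y$ and $p$ are parents of $x$, so they are adjacent. The choice of $x$ forces $p=z$, which proves (5).

If $z_t$ is not live, or is the last live node among $z_1,\dots,z_r$, put $J_t=\{z_t\}$. Otherwise let $z_{t'}$ be the next live node in this list. Since $F_t$ is a maximal clique, some $y_t\in F_t$ is not adjacent to $z_{t'}$. Necessarily $y_t\ne v$. Put $J_t=\{z_t,y_t\}$, allowing $y_t=z_t$. By (5),
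$$y_t\notin N[z_i]\quad\text{for every live } z_i \text{ with } t<i\le r.\tag{6}$$

Suppose that a node $b$ of $H-X$ is adjacent to all of $J_t\cup J_i$, where $t<i$. Then $z_t$ and $z_i$ are live, and the clique $pa(b)$ contains $y_t$ and $z_i$. This contradicts (6) and proves part 1.

The nodes $z_t$ are distinct. The nodes $y_t$ are also distinct, by (6) and $y_i\in N[z_i]$. This proves part 2. ∎

**The bound in terms of $m$.** Put $r=\lceil\sqrt{m/\mu}\,\rceil$. Let $X$ consist of $I^*$, $v$ and the first $r$ blocks, or all blocks if there are fewer. Let $J\subseteq X$ be a parent set. Every edge $e$ that is undirected under $J$ is of one of the following types:

- (a) $e$ is undirected under $I^*$;
- (b) $e$ is an inner edge inside $X$;
- (c) $e$ is an inner edge with an end $b\notin X$, and $J\subseteq S_e\subseteq N(b)$;
- (d) $e$ is an outer edge with $A_e\subseteq J$.

Indeed, an inner edge of neither type (a) nor type (b) has $J\cap Y_e=\emptyset$ by Lemma 3, so $J\subseteq S_e$ by Lemma 12. An outer edge that is not of type (a) has $v\in Y_e$, so Lemma 3 gives $A_e\subseteq J$.

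By Lemma 11, types (a) and (b) account for at most $(2r+2)\mu$ edges. If there are fewer than $r$ blocks, then $X=N[v]$, and $J=\emptyset$ has no edges of type (c) or (d). Otherwise take the sets of Lemma 13. An edge is of type (c) for at most one index $t$. Since $A_e\ne\emptyset$, an edge is of type (d) for at most two indices. We average over $t$. In either case,
$$\mu_2\le(2r+2)\mu+\frac{2m}r\le4\sqrt{m\mu}+4\mu .$$
If $\mu\le m/16$, this is at most $5\sqrt{m\mu}$. If $\mu>m/16$, then $\mu_2\le m<4\sqrt{m\mu}$.

**The bound in terms of $n$.** Now take a valid ordering of all of $G$ with $pa(v)=I^*$. Start at a node with $\omega-1$ parents, and repeatedly move from the current node $x$ to its latest parent $p$, until a node without parents is reached. Validity gives $pa(x)\subseteq pa(p)\cup\{p\}$. So the number of parents drops by at most one per step, and at least $\omega-1$ steps have $pa(x)=pa(p)\cup\{p\}$.

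Such an edge $p\to x$ is called covered, and reversing it gives a DAG of the same MEC (Chickering, 1995). At most two edges of our path contain $v$. The other covered edges on it are undirected under $I^*$. Hence $\omega-1\le\mu+2\le\frac53\mu$, and (F4) gives $m\le\frac53n\mu$. It follows that $\mu_2\le5\sqrt{5/3}\,\sqrt n\,\mu\le7\sqrt n\,\mu$. ∎

## C. Proof of Theorem 7

Let $\varphi$ be a CNF formula with $\ell\ge1$ variables and $h\ge1$ clauses. Put $s=\ell+h$, and let $W$ be a positive integer. Let $C$ consist of the $2\ell$ literals and one extra node $d$. Start with the clique $C\cup\{v\}$ and add:

- for each variable, $W$ nodes adjacent to its two literals;
- for each clause $T$, viewed as a set of literals, $W$ *clause nodes* adjacent to $v$ and to $C\setminus T$;
- $W$ leaves at $d$, and $W$ leaves at each clause node.

Each new node is attached to a clique, so the graph is a UCCG. Counting gives
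$$W^2\le n\le5sW^2,\qquad W^2\le m\le7s^2W^2 .$$

Every outer edge has an end in $N(v)$. Its set $A_e$ is a pair of complementary literals, a single clause node, or $\{d\}$. Next let $e=xb$, where $b$ is a clause node of $T$ and $x\in C\setminus T$. Then $S_e\cap C=C\setminus(T\cup\{x\})$, so $Y_e\cap C=T\cup\{x\}$. We apply Lemma 3 in both directions.

If $I$ is the set of true literals of a satisfying assignment, all edges except possibly those inside $C$ are oriented. Thus
$$\varphi\text{ satisfiable}\ \Longrightarrow\ \mu\le\tbinom{2\ell+1}2\le3\ell^2.\tag{7}$$

Conversely, let $u(I)<W$. The leaves prevent $I$ from containing $d$ or a clause node, so $I$ is a set of literals. The nodes added for the variables prevent it from containing complementary literals. If $I$ missed a clause $T$, the $W$ edges from $d$ to the clause nodes of $T$ would be undirected. Thus
$$u(I)<W\ \Longrightarrow\ I\text{ is a consistent set of literals meeting every clause}.\tag{8}$$
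In particular, $\mu\ge W$ if $\varphi$ is unsatisfiable.

*Part 1.* Take $W=\lceil(7s^3)^{1/(2\varepsilon)}\rceil$, which is polynomial in $s$. Then $n^\varepsilon\ge7s^3$ and $m^\varepsilon\ge7s^3$. Hence
$$3\ell^2\,n^{1/2-\varepsilon}\le3s^2\cdot\frac{\sqrt{5s}\,W}{7s^3}<W,$$
so an approximation within $n^{1/2-\varepsilon}$ decides satisfiability. Also $3\ell^2\le m^\varepsilon$ and $m^{1/2-\varepsilon}\le W$, which proves the second statement.

*Part 2.* The hypothesis implies that 3-SAT has no algorithm running in time $2^{o(\ell+h)}$ (Impagliazzo et al., 2001). Take $W=2^{\lceil s^{0.9}\rceil}$. Then $\log_2n\ge2s^{0.9}$, and
$$3\ell^2\,\frac{\sqrt n}{(\log_2n)^3}\le\frac{3\sqrt5\,s^{2.5}\,W}{8s^{2.7}}<W.$$
The assumed algorithm would therefore solve 3-SAT in time $2^{O(s^{0.9})}$.

*Part 3.* Take $k+1$ variables and the $k+1$ positive unit clauses. By (7), $\mu\le3(k+1)^2$. By (8), $\mu_k\ge W$. Since $m\le28(k+1)^2W^2$ and $W$ is arbitrary, the claim follows. ∎

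## D. Proof of Theorem 8

By (F4), $U(v)$ is obtained from at most $n$ linear programs. Fix a maximal clique $C$ of $G[N(v)]$ and put $c=|C|$. A set $I\subseteq C$ orients exactly
$$\kappa_C+|I|(c-|I|)+\#\{\text{clauses satisfied by }I\}$$
edges. Every parent set lies in some $C$, so $\beta(v)\le U(v)$.

Let $(y_x)_{x\in C}$ be an optimal solution of the relaxation. Put each $x$ into $I$ independently with probability $\frac14+\frac12y_x$. A literal of either sign with fractional value $t$ is then true with probability $\frac14+\frac12t$.

Consider a clause with $j\ge1$ literals that contributes $z\in[0,1]$ to $\mathrm{LP}_C$. By the inequality of arithmetic and geometric means, it fails with probability at most $f_j(z)=(\frac34-\frac z{2j})^j$. For $j=1,2,3,4$, the values of $f_j(1)$ are $\frac14,\frac14,(\frac7{12})^3,(\frac58)^4$. For $j\ge5$, we have $f_j(1)\le(\frac34)^5$. All of these are at most $\frac14$. Since $f_j$ is convex and $f_j(0)\le1$, the clause holds with probability at least $\frac34z$.

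The mean $\sigma$ of $|I|$ lies in $[c/4,3c/4]$, and its variance is at most $c/4$. Thus
$$\mathbb E\big[|I|(c-|I|)\big]=\sigma(c-\sigma)-\operatorname{Var}|I|\ge\frac{3c^2}{16}-\frac c4 .$$
The edges at $v$ give $\kappa_C\ge c$, so $\kappa_C-c/4\ge\frac34\kappa_C$. The expected number of oriented edges is therefore at least $\frac34(\kappa_C+c^2/4+\mathrm{LP}_C)$. Maximizing over $C$ completes the proof. ∎

## E. Proof of Theorem 9

We use the theorem of Håstad (2001) in its regular form; see Papadimitriou and Vempala (2006) and Chlebík and Chlebíková (2008). For every $\eta\in(0,\frac14)$ there is an integer $g$ for which the following problem is NP-hard. The input is a system of linear equations modulo 2, with three variables in each equation and each variable in exactly $g$ equations. One must distinguish two cases:

- **Yes:** some assignment satisfies at least a fraction $1-\eta$ of the equations.
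- **No:** no assignment satisfies more than a fraction $\frac12+\eta$.

Let there be $\ell$ variables and $h=g\ell/3$ equations. By taking disjoint copies, assume that $6g$ divides $\ell$ and that $\ell\ge1/\eta$.

Let $C$ be the set of $2\ell$ literals, and start with the clique $C\cup\{v\}$. A *gadget of weight $w$ on $A\subseteq C$* is a new node adjacent to $A$ and to $w-|A|$ new leaves. Its $w$ edges are outer, with $A_e=A$ and $v\in Y_e$. So they are all oriented if $A\not\subseteq I$, and all undirected otherwise. Add the following gadgets:

- for each variable, one of weight $\ell/3$ on its two literals;
- for each equation and each of the four assignments to its variables that violate it, one of weight $2\ell/(3g)$ on the three literals made true by that assignment.

The result is a UCCG in which $v$ is simplicial. The two families have total weights $\ell^2/3$ and $8\ell^2/9$. Inside $C$, exactly $|I|(2\ell-|I|)\le\ell^2$ edges are oriented. Write the total number of oriented edges as $2\ell+(\frac{20}9-\Lambda(I))\ell^2$, which defines the loss $\Lambda(I)\ge0$.

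In the Yes case, let $I$ be the true literals of a good assignment. Then $|I|=\ell$, and at most $\eta h$ gadgets of the second family are lost. So $\Lambda(I)\le2\eta/9$.

In the No case, fix any $I\subseteq C$. Suppose that $\delta_0\ell$ variables have no literal in $I$ and $\delta_2\ell$ have both. Put $t=\delta_0-\delta_2$, so that $|I|(2\ell-|I|)=(1-t^2)\ell^2$.

For each variable with a literal in $I$, make one such literal true. Assign the other variables uniformly at random. At most $3\delta_0h$ equations contain a random variable, and each of them is violated with probability $\frac12$. Every assignment violates at least $(\frac12-\eta)h$ equations. Hence at least $(\frac12-\eta-\frac32\delta_0)h$ equations without random variables are violated. Each of these has a gadget on a subset of $I$. Therefore
$$\Lambda(I)\ge t^2+\frac{\delta_2}3+\frac29\Big(\frac12-\eta-\frac32\delta_0\Big)=\Big(t-\frac16\Big)^2+\frac1{12}-\frac{2\eta}9 .$$

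So $\beta(v)\ge(\frac{80}{36}-\eta)\ell^2$ in the Yes case, and $\beta(v)\le(\frac{77}{36}+3\eta)\ell^2$ in the No case. Taking $\eta$ small proves the theorem. ∎

## F. Proof of Theorem 10

**The general inequality.** Fix a maximal clique $C$ of $G[N(v)]$. Let $O_C$ be the set of outer edges oriented under the parent set $C$. We first show that each $e\in O_C$ is directed in $R$.

By Lemma 3, $v\in Y_e$ and there is a node $o\in A_e\setminus C$. Take an approach path $v,p_1,\dots,p_{k+1}$ from $\{v\}$ to $e$. It is induced, so $p_2\in B_e$. Consider any DAG of the MEC that contains $v\to o$, and let $I$ be the parent set of $v$ in it. Then $B_e\subseteq D_I$. Either $v\to p_1$, or $p_1\in I$ and $p_1\to p_2$ by (2). In both cases (F2) gives $p_k\to p_{k+1}$. So this arrow lies in $DP[v\to o]\subseteq R$.

Each number in (1) is now at least $|O_C|+|N(v)|$:

- The first set contains $R$ and directs all edges at $v$.
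- The second set does too. Each $o\in N(v)\setminus C$ is nonadjacent to some $x\in C$, so $x\to v$ forces $v\to o$.
- For the third number, $|R|\ge|O_C|+|N(v)|-|C|$ and $j(|C|-j)\ge1$. Also $P_j\ge1$, because $R$ is contained in a DAG with source $v$ and so has no arrow into $v$.

On the other hand, (F4) applied to $G[N[v]]$ shows that the parent set $C$ orients at most $|O_C|+(\omega-1)|N(v)|$ edges. Hence $\gamma(v)\le(\omega-1)L(v)$. We have also shown that $L(v)\ge|N(v)|$.

If $z$ maximizes $L$, then $\gamma(z)\ge L(z)\ge L(w)\ge\gamma(w)/(\omega-1)$ for every node $w$.

**The example.** Start with the clique $K=\{x_1,\dots,x_c,z,v,o\}$ and put $A=\{x_1,\dots,x_c,z\}$. For $i=1,\dots,c$, add a node $a_i$ adjacent to $A$ and a node $b_i$ adjacent to $(A\setminus\{x_i\})\cup\{v\}$. Finally, attach $4c+3$ leaves to $z$. This is a UCCG with $n=7c+6$ and $\omega=c+3$. The node $z$ is adjacent to all others. The nodes $o$, $a_i$, $b_i$ and the leaves are simplicial.

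*The gain at $v$.* If $A\not\subseteq I$, the $c(c+1)$ edges at the nodes $a_i$ are oriented. If $A\subseteq I$, then $I$ contains no $b_i$, and every edge $e=x_jb_i$ has $x_i\in I\cap Y_e$. These $c(c-1)$ edges are oriented. So $\gamma(v)\ge c(c-1)$.

*The bound at $v$.* Take $C=K\setminus\{v\}$ and $j=c+1$ in (1). In the recursion for $DP$ (Safaeian et al., 2022, Algorithm 1), an arrow $s\to t$ directly produces only arrows into nodes of $N(t)\setminus N[s]$. In particular, an arrow into a simplicial node produces nothing. Thus $R=\{v\to b_1,\dots,v\to b_c\}$, and $DP[v\to o]$ gives $Q_1\le1$.

The set $DP[z\to v]$ is a single arrow. The set $DP[x_i\to v]$ consists of $x_i\to v$ and arrows into $b_i$, of which at most $c$ lie outside $R$. So the quantity defining $P_j$ is at most $c+1$ for $z$, and at most $1+c+(c-1)=2c$ for each $x_i$. Hence $P_{c+1}\le2c$, and
$$L(v)\le c+2c+1+(c+1)+c=5c+2.$$

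*The other nodes.* For a simplicial target whose neighbours are all parents, Lemma 3 orients only the incident edges. So $L\le\gamma\le c+2$ at these nodes.

For the target $x_i$ with parent set $\{z\}$, the leaf edges are undirected, and the only other outer edges are those at $b_i$. An inner edge $e$ that avoids $z$ has $z\in S_e$ and is undirected. Counting the edges at $x_i$, the edges at $b_i$ and the non-leaf edges at $z$ gives
$$L(x_i)\le\gamma(x_i)\le(3c+1)+(c+1)+(3c+2)=7c+4.$$

For the target $z$, there are no outer edges, and the empty parent set orients no inner edge. So $L(z)=\gamma(z)=|N(z)|=7c+5$, and $z$ is the unique maximizer of $L$. ∎

## References

A. AhmadiTeshnizi, S. Salehkaleybar, and N. Kiyavash. LazyIter: A fast algorithm for counting Markov equivalent DAGs and designing experiments. *ICML*, 2020.

S. A. Andersson, D. Madigan, and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 1997.

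A. Berry and G. Simonet. Computing a clique tree with algorithm MLS (Maximal Label Search). arXiv:1610.09623, 2016.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

M. Chlebík and J. Chlebíková. The Steiner tree problem on graphs: Inapproximability results. *Theoretical Computer Science*, 2008.

D. Choo and K. Shiragur. Subset verification and search algorithms for causal DAGs. *AISTATS*, 2023.

D. Choo, K. Shiragur, and A. Bhattacharyya. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.

D. G. Corneil and R. M. Krueger. A unified view of graph searching. *SIAM Journal on Discrete Mathematics*, 2008.

A. Ghassami, S. Salehkaleybar, N. Kiyavash, and E. Bareinboim. Budgeted experiment design for causal structure learning. *ICML*, 2018.

M. X. Goemans and D. P. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM Journal on Discrete Mathematics*, 1994.

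J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 2001.

A. Hauser and P. Bühlmann. Two optimal strategies for active learning of causal models from interventional data. *International Journal of Approximate Reasoning*, 2014.

Y.-B. He and Z. Geng. Active learning of causal networks with intervention experiments and optimal designs. *Journal of Machine Learning Research*, 2008.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

E. M. Lindgren, M. Kocaoglu, A. G. Dimakis, and S. Vishwanath. Experimental design for cost-aware learning of causal graphs. *NeurIPS*, 2018.

C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.

C. H. Papadimitriou and S. Vempala. On the approximability of the traveling salesman problem. *Combinatorica*, 2006.

V. Porwal, P. Srivastava, and G. Sinha. Universal lower bound for learning causal DAGs with atomic interventions. arXiv:2111.05070, 2022.

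R. Safaeian, S. Salehkaleybar, and M. Tabandeh. Fast causal orientation learning in directed acyclic graphs. arXiv:2205.13919, 2022.

C. Squires, S. Magliacane, K. Greenewald, D. Katz, M. Kocaoglu, and K. Shanmugam. Active structure learning of causal DAGs via directed clique trees. *NeurIPS*, 2020.

M. Wienöbst, M. Bannach, and M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. *AAAI*, 2021.
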